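# Local Stabilisability of Reference-Potential Tracking Control: Geodesics and Conjugate Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahony's passivity-based tracking control couples a fully actuated mechanical system to a one-dimensional reference system. It draws the energy needed along the reference from a potential evaluated at an odometer reading. This paper asks which references the control can stabilise when only its two springs may be chosen. The references are smooth, bounded and non-stationary, the stiffness may be scheduled along the path, and stability is local and includes the controller state.

Exponential stability can be achieved if and only if the covariant acceleration of the reference is persistently exciting. For a periodic reference, this says that it is not a geodesic of the kinetic energy metric. A closed geodesic with conjugate points can still be made orbitally asymptotically stable, with error $O(t^{-1/2})$. A locally minimising geodesic is not asymptotically stable for any springs or gains.

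## 1 Introduction

A fully actuated conservative mechanical system on an $n$-dimensional manifold $\mathcal M$ has dynamics
$$\nabla_t\dot q=-\operatorname{grad}U(q)+\tau, \tag{1}$$
where the inertia defines the Riemannian metric and forces are identified with vectors. Mahony [1] proposed a time-invariant, energy-based control intended to make (1) follow a reference $\gamma$ up to a time offset. A virtual mass with coordinate $s$ slides along the reference, and a spring joins it to $q$. A second controller state $\sigma$, which I call the *odometer*, integrates the ratio of the true speed to the reference speed. A spring and a damper join $\sigma$ to $s$, and a pump regulates the energy.

The reference is a solution of this closed loop, but the argument in [1] that it attracts other solutions is informal. There are two difficulties.

1. The damper and the pump respond to speed, and to first order they do not see velocity across the path.
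2. The odometer cannot be reset. A wrong reading releases the stored energy at the wrong place, and only a change in the motion of the true system can correct it.

In this paper I show that the first difficulty can always be overcome by the choice of spring, and that the second is governed by the calculus of variations. At constant reference speed, correcting the odometer means taking a shortcut or a detour. The outcome depends on the order at which shortcuts exist.

Fix any damping $R\ge0$ and pump gain $k>0$. For smooth, bounded, non-stationary references, and springs that may depend on $s$, I prove the following local results for the full closed-loop state.

- **Theorem 5.3.** Springs giving exponential stability exist if and only if $\nabla_s\gamma'$ is persistently exciting. For a periodic reference with finitely many self-crossings, the spring can be taken in the form $\phi(q,\gamma(s))$ used in [1].
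- **Theorem 6.1.** If $\gamma$ is a locally minimising geodesic, no springs give asymptotic stability. The same holds for a geodesic whose second variation of length is uniformly positive.
- **Theorem 6.3.** If $\gamma$ is a geodesic along which conjugate points recur uniformly, suitable springs give orbital asymptotic stability with error $O(t^{-1/2})$.

None of these conditions involves $U$, $R$ or $k$. The results justify the control of [1], with suitable springs, for a large class of references. They also show that it fails for a uniformly rotating pendulum.

## 2 Literature Review

Geometric tracking with feed-forward and full velocity damping is treated by Bullo and Murray [2], and Welde and Kumar [3] give almost global results on homogeneous spaces. Fujimoto *et al.* [4] and Hampsey *et al.* [5] construct Hamiltonian error systems. Passive velocity field control [6], curve tracking [7] and a recent semi-passive extension [8] steer with power-conserving forces. Kvalheim [9] stabilises a prescribed velocity field with asymptotic phase. These designs feed back the velocity error across the path and contain no odometer, so their conclusions, several of them global, do not transfer to [1]. I know of no earlier proof of stability of the reference for that closed loop, or characterisation of the references it can stabilise.

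I draw on several established ideas. When length is adjoined as a state, geodesics become singular trajectories, and it is classical that conjugate points govern what can be reached near such trajectories; see Bonnard and Trélat [10]. Persistent excitation as a criterion for uniform stability goes back to work such as Morgan and Narendra [11]. Sharing dissipation among directions by rotation appears in Crauel *et al.* [12]. The stiff limit below uses standard adiabatic averaging [13] and Bishop's frame [14]. Stabilising a critical mode through the cubic term of its normal form follows Aeyels [15] and Abed and Fu [16]. The task here is to produce all these effects with positive definite springs inside a fixed interconnection.

## 3 Problem formulation

Call a function *regular* if it is smooth and bounded together with each of its derivatives. Let $\gamma:\mathbb R\to\mathcal M$ remain in a compact set. Write vectors along $\gamma$ in a parallel orthonormal frame, let a prime denote $\mathrm d/\mathrm ds$, and set
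$$u=\gamma',\qquad a=u',\qquad m=|u|^2,\qquad b=u/m,\qquad \Pi=ub^\top,\qquad v^\perp=(I-\Pi)v .$$
Assume that $u$ is regular and $\inf m>0$. A *geodesic* means a reference with $a=0$ throughout, so that its speed is constant. Differentiating $b$ gives
$$b'=(I-2\Pi)a/m,\qquad |b'|=|a|/m. \tag{2}$$

The reference input is $F=a+\operatorname{grad}U(\gamma)$. The reference potential is $W=-U(\gamma)-m/2$, and $W'=-u^\top F$. Put
$$p=s-\sigma,\qquad \delta=\kappa p+R\dot p,$$
$$E_1=\tfrac12|\dot q|^2+U(q)+W(\sigma),\qquad E_2=\tfrac12m(s)(\dot s^2-1).$$
Here $E_1$ and $E_2$ are the shaped energies of the true and reference systems, with $W$ counted once in each. The control of [1], including its pump, is
$$\dot\sigma=|\dot q|/\sqrt{m(s)}, \tag{3}$$
$$\tau=\frac{\delta-W'(\sigma)}{\sqrt{m(s)}}\frac{\dot q}{|\dot q|}+\frac{|\dot q|^2\hat F-\langle\dot q,\hat F\rangle\dot q}{m(s)}-\operatorname{grad}_q\phi-kE_1B(q)\dot q, \tag{4}$$
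$$m\ddot s=-\tfrac12m'(\dot s^2-1)-\delta-\partial_s\phi-kE_2\dot s. \tag{5}$$
The field $\hat F(q,s)$ satisfies $\hat F(\gamma(s),s)=F(s)$, and $B$ is smooth and positive definite. In the coordinates of [1], with inertia matrix $M$, they are $M(q)^{-1}\tau_{\rm r}(s)$ and $M(q)^{-1}$. Direct differentiation gives the energy balance
$$\frac{\mathrm d}{\mathrm dt}\Big(E_1+E_2+\phi+\frac\kappa2p^2\Big)=-R\dot p^2-kE_1\langle B\dot q,\dot q\rangle-kE_2\dot s^2. \tag{6}$$

Near the reference write $q=\exp_{\gamma(s)}e$ and $\omega=\dot s-1$. The error state is
$$z=(e,\dot e,p,\omega)\in\mathbb R^{2n+2}.$$
The solutions with $z=0$ are $q=\gamma(t-t_0)$, $s=\sigma=t-t_0$. I assume that $\hat F$ and $\phi$ are regular in $(s,e)$ for small $|e|$.

A choice of *springs* is a constant $\kappa>0$ and a smooth function $\phi(q,s)\ge0$ that vanishes exactly at $q=\gamma(s)$. The stiffness $K(s)$ is defined by $\phi=\frac12e^\top Ke+O(|e|^3)$. The gains $R\ge0$ and $k>0$ are arbitrary and fixed.

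**Stability always refers to $z=0$, is local, and is uniform in $s(0)$.** Under exponential stability $\omega$ is integrable, so $q(t)$ converges exponentially to $\gamma(t-t_0)$ for some $t_0$, as sought in [1].

For small $z$ one may use $s$ as the independent variable, and the resulting equation for $z$ is regular. I use two standard facts about regular systems [17, Ch. 4]. An equilibrium is exponentially stable if and only if its linearisation is. If $w'=A(s)w$ is exponentially stable, then $\Sigma'+A^\top\Sigma+\Sigma A=-I$ has a bounded, uniformly positive definite solution.

The *lower mean* of a bounded function is
$$\mathsf M[f]=\lim_{T\to\infty}\ \inf_s\ \frac1T\int_s^{s+T}f .$$
It is superadditive, and adding the derivative of a bounded function does not change it. The equation $x'=-fx$ is exponentially stable if $\mathsf M[f]>0$.

The reference is *persistently accelerated* if $\mathsf M[|a|^2]>0$. A periodic reference has this property exactly when it is not a geodesic.

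## 4 Error dynamics

In this section I separate the linearised closed loop into an odometer error, an energy error and $n$ oscillations. Define
$$d=p+b^\top e,\qquad N=I-\tfrac12\Pi,\qquad \beta=u^\top Bu,\qquad \alpha=\tfrac k2(1+\beta)\ge\tfrac k2 .$$
Let $h$ be the linear part in $z$ of $E_1+E_2+\frac k2(\beta-1)u^\top e$.

**Lemma 4.1.** *The variables $(e,\dot e,d,h)$ are regular linear coordinates for $z$, in which the linearisation is*
$$d'=b'^\top e, \tag{7}$$
$$h'=-\alpha h+l(e,d), \tag{8}$$
$$(Ne')'+\Gamma e'+(K+\kappa bb^\top)e=\kappa bd+L(e,d,h). \tag{9}$$
*The matrix $\Gamma$ and the linear maps $l,L$ are regular in $s$ and independent of the springs. If $v^\top Nv=1$, then*
$$v^\top\Gamma v=\begin{cases}\alpha+2R/m,& v\parallel u,\\ 0,& v\perp u.\end{cases} \tag{10}$$

*Proof.* Write $\equiv$ for equality up to $O(|z|^2)$ and up to linear terms in $(e,p)$ whose coefficients are regular and independent of the springs. To first order, $\mathrm d/\mathrm dt$ and $\mathrm d/\mathrm ds$ agree on $z$.

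Identify $T_q\mathcal M$ with $T_{\gamma(s)}\mathcal M$ by radial parallel transport, and put $\nu=u\omega+e'$. Then
$$\dot q=u+\nu+O(|z|^2),\qquad \nabla_t\dot q\equiv a+2a\omega+u\omega'+e'',$$
since curvature contributes only a term linear in $e$. Up to $O(|e|^2)$ one also has $\operatorname{grad}_q\phi=Ke$ and $\partial_s\phi=-u^\top Ke$.

Equation (3) linearises to $\dot\sigma=1+\omega+b^\top e'$. Hence $p'=-b^\top e'$, which gives (7).

Next, $E_1\equiv m\omega+u^\top e'$ and $E_2\equiv m\omega$. Thus $h\equiv2m\omega+u^\top e'$ can replace $\omega$ as a coordinate, and
$$E_1\equiv\tfrac12(h+u^\top e'),\qquad E_2\equiv\tfrac12(h-u^\top e'). \tag{11}$$
The linear part of (6) gives
$$(E_1+E_2)'\equiv-k(\beta E_1+E_2)\equiv-\alpha h-\tfrac k2(\beta-1)u^\top e',$$
which is (8).

The first two terms of (4) vary with the velocity by
$$(b^\top F)\nu^\perp+\big[2(b^\top\nu)F-(F^\top\nu)b-(b^\top F)\nu\big]=2(b^\top\nu)F^\perp-b(F^\perp)^\top e'.$$
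The two equations of motion are therefore
$$2a\omega+u\omega'+e''\equiv2(b^\top\nu)F^\perp-b(F^\perp)^\top e'+\delta b-Ke-kE_1Bu, \tag{12}$$
$$m\omega'\equiv-m'\omega-\delta+u^\top Ke-kE_2. \tag{13}$$
Subtract $b$ times (13) from (12). Use (11), the identity $m'b=2\Pi a$, and the linearisation $\delta=\kappa(d-b^\top e)-Rb^\top e'$. This shows that
$$e''+De'+(I+\Pi)Ke-2\kappa b(d-b^\top e)$$
is linear in $(e,d,h)$ with coefficients independent of the springs, where
$$D=2Rbb^\top+\tfrac k2(Bu+b)u^\top+b(F^\perp)^\top-(a^\perp+F^\perp)b^\top .$$
Multiplying by $N=(I+\Pi)^{-1}$ gives (9) with $\Gamma=ND-N'$.

A vector $v$ in the range or kernel of $\Pi$ satisfies $v^\top\Pi'v=0$. Substituting $v=\sqrt2\,u/|u|$, or $v\perp u$, now gives (10). ∎

**Remark 4.2.** Replacing $Ke$ by $Ke+f$ in (12) and (13) adds $-(I+\Pi)f$ to $e''$ and $u^\top f$ to $m\omega'$. These contributions cancel in $h'$. The only effect is to add $f$ to the left side of (9).

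**Remark 4.3.** The usual isotropic spring is not sufficient. Take a unit mass in $\mathbb R^3$ with $U=0$, a planar reference, and the control of [1] with scalar stiffness $K$. The out-of-plane component of (12) is $e_3''+Ke_3=0$, so no gains give exponential stability.

## 5 Stiffness Scheduling and Exponential Tracking

This section characterises the references that can be tracked exponentially. The design uses a stiff spring whose normal modes take turns pointing along the path, where (10) provides damping. A small additional deformation of the spring corrects the odometer.

A *schedule* consists of a constant $\kappa_0>0$ and a regular symmetric matrix $S(s)$ with two properties:

- $K_0=S-\kappa_0bb^\top$ is uniformly positive definite;
- the eigenvalues $\Omega_1^2>\dots>\Omega_n^2$ of $N^{-1}S$ are uniformly separated.

Choose regular modes $v_j$ with $Sv_j=\Omega_j^2Nv_j$ and $v_j^\top Nv_j=1$. Define the static deflection and the decay rates by
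$$\bar e=\kappa_0S^{-1}b,\qquad g_0=-b'^\top\bar e,\qquad g_j=v_j^\top(\Gamma+N\bar e\,b'^\top)v_j\quad(1\le j\le n). \tag{14}$$
The rates involve no derivative of $S$. This is what allows the modes to be exchanged quickly at little cost.

**Lemma 5.1.** *Fix a schedule with $\mathsf M[g_j]>0$ for $1\le j\le n$, and a regular symmetric matrix $K_1$. Set*
$$K=\epsilon^{-2}K_0+K_1,\qquad\kappa=\epsilon^{-2}\kappa_0.$$
*The following hold for all sufficiently small $\epsilon>0$.*

*(i) If $\mathsf M[g_0]>0$, then (7)–(9) is exponentially stable.*

*(ii) If $\gamma$ is a geodesic, then (7)–(9) is exponentially stable on the invariant subspace $d=0$.*

*Proof.* All implied constants are independent of $\epsilon$. With $\tilde e=e-\bar ed$, equations (7) and (9) become
$$d'=-g_0d+b'^\top\tilde e,$$
$$(N\tilde e')'+(\Gamma+N\bar e\,b'^\top)\tilde e'+\epsilon^{-2}S\tilde e=O(|\tilde e|+|d|+|h|).$$
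Let $V=(v_1,\dots,v_n)$, so that $V^\top NV=I$. Put $\Omega=\operatorname{diag}(\Omega_j)$, $G=V^{-1}V'$ and $\tilde\Gamma=V^\top(\Gamma+N\bar e\,b'^\top)V$. Writing $\tilde e=V\xi$ and $\tilde e'=V\pi$ gives
$$\xi'=\pi-G\xi,\qquad \pi'=-\epsilon^{-2}\Omega^2\xi+(G^\top-\tilde\Gamma)\pi+O(|\xi|+|d|+|h|).$$

Introduce the amplitudes $\zeta_j=\epsilon^{-1}\Omega_j^{1/2}\xi_j-\mathrm i\,\Omega_j^{-1/2}\pi_j$ and let $Z=(\zeta,\bar\zeta)$. Then $|\tilde e|=O(\epsilon|Z|)$, and
$$Z'=(\mathrm i\epsilon^{-1}\Lambda+A_0)Z+O(\epsilon|Z|+|d|+|h|),\qquad\Lambda=\operatorname{diag}(\Omega,-\Omega).$$
The matrix $A_0$ is regular and independent of $\epsilon$. Its diagonal entries for $\zeta_j$ and $\bar\zeta_j$ both equal
$$\frac12\Big[\Big(\frac{\Omega_j'}{2\Omega_j}-G_{jj}\Big)+\Big(-\frac{\Omega_j'}{2\Omega_j}+G_{jj}-g_j\Big)\Big]=-\frac{g_j}2 .$$

Define $\Xi_{jj}=0$ and $\Xi_{jr}=\mathrm i(A_0)_{jr}/(\Lambda_j-\Lambda_r)$ for $j\ne r$. The separation of the frequencies makes $\Xi$ regular. The substitution $Z=(I+\epsilon\Xi)\tilde Z$ removes the off-diagonal part of $A_0$ up to $O(\epsilon)$.

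In the variables $(d,h,\tilde Z)$, the system matrix is therefore $O(\epsilon)$ plus a lower triangular matrix. The latter has bounded off-diagonal entries, and its diagonal entries are
$$-g_0,\qquad-\alpha,\qquad\pm\mathrm i\Omega_j/\epsilon-g_j/2 .$$
In case (i), variation of constants bounds its transition matrix by $c\,\mathrm e^{-\lambda(s-s_0)}$, with $c,\lambda>0$ independent of $\epsilon$. Gronwall's inequality absorbs the $O(\epsilon)$ term. In case (ii), $b'=0$ and the same argument applies with $d$ deleted. ∎

Given $\ell>0$ and $0<\theta<1/2$, let $J_i=[i\ell,(i+1-\theta)\ell]$ for $i\in\mathbb Z$. I call the gaps between these intervals *transitions*.

**Lemma 5.2.** *There is a regular positive definite matrix $C_0(s)$ with the following properties.*

*(a) The norms of $C_0$ and $C_0^{-1}$, and the reciprocals of the eigenvalue gaps of $N^{-1}C_0^{-1}$, have bounds depending only on $n$.*

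*(b) On $J_i$ one has $C_0b=b$. The mode of $N^{-1}C_0^{-1}$ whose index is congruent to $i$ modulo $n$ is parallel to $u$, and the others are orthogonal to $u$.*

*(c) If $\theta\ell=1$, then $C_0'$ is bounded independently of $\ell$.*

*(d) If $\gamma$ has period $n\ell$, then $C_0$ can be chosen periodic as a tensor field along $\gamma$.*

*Proof.* Let $\hat u=u/|u|$. Solve $\Theta_0'=(\hat u'\hat u^\top-\hat u\hat u'^\top)\Theta_0$ from an orthogonal matrix with first column $\hat u(0)$. The solution is orthogonal and regular, and its first column is always $\hat u$.

Put $\Theta=\Theta_0P$ with $P(s)\in\mathbf{SO}(n)$. On $J_i$, let $P$ be a constant signed permutation matrix that moves $\pm\hat u$ to the required column. On each transition, interpolate along a minimal geodesic of $\mathbf{SO}(n)$ using a rescaling of one fixed smooth step function. Set
$$\hat C=N^{-1/2}\Theta\operatorname{diag}(1,\dots,n)\Theta^\top N^{-1/2},\qquad\chi=\hat u^\top\hat C\hat u\in[2,2n],\qquad C_0=\hat C/\chi .$$
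The modes are the columns of $N^{-1/2}\Theta$, with $\Omega_j^2=\chi/j$. Properties (a)–(c) follow.

For (d), end the last transition of a period at the initial frame, with one vector reversed if the loop reverses orientation. Then repeat the construction. The signs of the columns do not affect $C_0$. ∎

**Theorem 5.3.** *Under the assumptions of §3, and for any $R\ge0$ and $k>0$, the following are equivalent.*

1. *Some choice of springs makes the closed loop (1), (3)–(5) locally exponentially stable.*
2. *The reference is persistently accelerated.*

*When they hold, a suitable $\phi$ exists for every sufficiently large $\kappa$. If in addition $\gamma$ is periodic with finitely many self-crossings per period, the spring can be taken as $\phi(q,\gamma(s))$ for a smooth positive definite function $\phi$ on $\mathcal M\times\mathcal M$.*

*Proof. Necessity.* The linearisation is exponentially stable. Start it at any $s_0$ with $p=1$ and the other components of $z$ zero. Then $d$ goes from $1$ to $0$, so (7) gives
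$$1\le c\int_{s_0}^\infty|b'(s)|\,\mathrm e^{-\lambda(s-s_0)}\,\mathrm ds,$$
with $c,\lambda$ independent of $s_0$. Since $b'$ is bounded, there is a fixed $T$ for which the range $s>s_0+T$ contributes at most $1/2$. Hence $\int_{s_0}^{s_0+T}|b'|\ge1/(2c)$ for every $s_0$. Equation (2) and the Cauchy–Schwarz inequality give $\mathsf M[|a|^2]>0$.

*Sufficiency.* Fix $\ell$, with $n\ell$ equal to the minimal period if $\gamma$ is periodic. Define
$$S^{-1}=C_0-\eta\,(b'b^\top+bb'^\top).$$
By Lemma 5.2(a), this is a schedule whenever $\eta$ and $\kappa_0$ are below a threshold independent of $\theta$. Its modes differ from those of $N^{-1}C_0^{-1}$ by $O(\eta)$, and the rates (14) are bounded, both uniformly in $\theta$.

On each $J_i$,
$$g_0/\kappa_0=-\tfrac12(|b|^2)'+\eta\big(|b|^2|b'|^2+(b^\top b')^2\big).$$
The transitions occupy a fraction $\theta$ of the line. Each unperturbed mode is tangent on a fraction $(1-\theta)/n$, and normal on the remaining $J_i$. By (2) and (10),
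$$\mathsf M[g_0]/\kappa_0\ge\eta\,\mathsf M\big[|a|^2/m^3\big]-c\,\theta,\qquad \mathsf M[g_j]\ge\frac k{2n}-c\,(\eta+\kappa_0+\theta)\quad(j\ge1), \tag{15}$$
where $c$ is independent of $\eta,\kappa_0,\theta$.

Choose $\eta$ and $\kappa_0$ small, and then $\theta$ small, so that all these bounds are positive. Apply Lemma 5.1(i) with $K_1=0$. Take $\phi=\frac12e^\top Ke$ for small $|e|$ and patch it to a positive constant elsewhere. Every small $\epsilon$, and hence every large $\kappa$, is allowed.

*The periodic case.* Here $K_0$ is periodic, and it remains to make it single-valued at crossings. Let $\mathcal K_s$ be the set of positive definite forms $\tilde K$ at $\gamma(s)$ for which $N^{-1}(\tilde K+\kappa_0bb^\top)$ has simple spectrum. Symmetric matrices with a repeated eigenvalue form an algebraic set of codimension two. Thus $\mathcal K_s$ is open, dense and connected in the positive cone.

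Near each crossing, choose a smooth tensor field $\bar K$ whose value at the crossing lies in $\mathcal K_{s_*}$ for every visit $s_*$. Join $K_0(s_*)$ to this value by a path in $\mathcal K_{s_*}$. Modify $K_0$ on a short interval about $s_*$ so that it equals $\bar K\circ\gamma$ near $s_*$ and stays in a fixed compact neighbourhood of that path within $\mathcal K_{s_*}$.

For short enough intervals the result is still a schedule. The means of the rates remain positive, because (14) is continuous in $(s,K_0)$ and contains no derivative of $K_0$. A partition of unity now gives a positive definite field $\bar K$ on $\mathcal M$ with $\bar K\circ\gamma=K_0$.

Choose $\epsilon$ after this modification. Near the diagonal put $\phi(q,q_{\rm r})=\frac12\epsilon^{-2}\bar K_{q_{\rm r}}(e,e)$ with $e=\exp_{q_{\rm r}}^{-1}q$, and extend it positively elsewhere. ∎

## 6 Geodesic References

Throughout this section $\gamma$ is a geodesic, so $u$, $b$ and $m$ are constant. By (7), no spring can change the odometer error to first order. I show that the second variation of length takes over.

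Let $\mathcal R(s)$ be the curvature operator along $\gamma$. For normal fields, write the Jacobi operator and the index density as
$$\mathcal Jy=-y''-\mathcal Ry,\qquad\mathcal I(y,\tilde y)=y'^\top\tilde y'-y^\top\mathcal R\tilde y .$$
Let $\lambda(s,T)$ be the least Dirichlet eigenvalue of $\mathcal J$ on $[s,s+T]$, and define
$$\lambda_*=\inf_{T>0}\ \sup_s\ \lambda(s,T),$$
with $\lambda_*=+\infty$ if $n=1$.

By the Morse index theorem [18], $\lambda(s,T)<0$ exactly when $(s,s+T)$ contains a point conjugate to $s$. I say that conjugate points *recur uniformly* if $\lambda_*<0$. For a closed geodesic this holds if and only if $\gamma:\mathbb R\to\mathcal M$ has a pair of conjugate points.

Use Fermi coordinates $q=\exp_{\gamma(x)}y$, with $y\perp u$ and $x$ close to $s$. Then $x=s+b^\top e+O(|e|^2)$ and $y=e^\perp+O(|e|^2)$. The exact odometer error is
$$\Delta=x-\sigma=d+O(|e|^2).$$
In these coordinates the metric has the expansion
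$$|\dot q|^2=(m-y^\top\mathcal Ry)\dot x^2+|\dot y|^2+O\big((|y|+|\dot y|)^3\big).$$
Regarding $y$ as a function of $x$, equation (3) gives
$$\frac{\mathrm d\Delta}{\mathrm dx}=-\frac1{2m}\,\mathcal I(y,y)+O\big((|y|+|\mathrm dy/\mathrm dx|)^3\big). \tag{16}$$
This identity is kinematic and does not depend on the springs.

Call $\gamma$ *locally minimising* if there is $r_0>0$ with the following property. For every piecewise smooth path $(x,y)$ from $(x_0,0)$ to $(x_1,0)$ with $|y|<r_0$, the curve $\exp_{\gamma(x)}y$ has length at least $\sqrt m\,|x_1-x_0|$. This holds when $n=1$. By the Cartan–Hadamard theorem it also holds on every complete manifold of non-positive curvature.

**Theorem 6.1.** *Under the assumptions of §3, let $\gamma$ be a geodesic that is locally minimising or has $\lambda_*>0$. Then no springs and gains make the closed loop asymptotically stable.*

*Proof.* Suppose otherwise. Start with $p=-r$ and the other components of $z$ zero, so that $y(0)=0$ and $\Delta(0)=-r$. For small $r>0$ the solution stays as close to $z=0$ as desired. There is also a time $t_1$, independent of $s(0)$, with $|z(t_1)|\le r^2$. I claim that for suitable $s(0)$,
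$$\Delta(t_1)\le\Delta(0)+c\,|y(t_1)|, \tag{17}$$
with $c$ independent of $r$. This gives $r=O(r^2)$, a contradiction.

If $\gamma$ is locally minimising, extend the path of $q$ by the radial segment back to $y=0$. The total length is $\sqrt m\,(\sigma(t_1)-\sigma(0))+|y(t_1)|$. It is at least $\sqrt m\,(x(t_1)-x(0))$, which proves (17).

If $n\ge2$ and $\lambda_*>0$, choose $s(0)$ with $\lambda(s(0),2t_1+1)\ge\lambda_*/2$. Fields vanishing at the ends of this interval satisfy
$$\int\mathcal I(y,y)\ge c_0\int\big(|y|^2+|y'|^2\big),$$
where $c_0>0$ depends only on $\lambda_*$ and $\sup|\mathcal R|$. Since $1/2\le\dot x\le2$, one can continue $y(x)$ linearly to zero over a unit interval, and then by zero, without leaving this interval. The continuation changes the integrals by $O(|y(t_1)|^2)$. Now integrate (16). For small $r$ the coercive term absorbs the cubic remainder, and (17) follows. ∎

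**Remark 6.2.** The failure can be seen in the velocities. Take a pendulum with unit inertia, $U=-\cos q$, $\gamma(s)=s$, $B=1$, and any spring depending only on $q-s$. While $\dot q>0$, the error $\Delta=q-\sigma$ is constant. With $\Psi(q)=U(q)-U(q-\Delta)$, one has $E_1=\frac12(\dot q^2-1)+\Psi(q)$ and
$$\ddot q+\ddot s=-\frac{\mathrm d\Psi}{\mathrm dq}-kE_1\dot q-kE_2\dot s .$$
If $\dot q,\dot s\to1$, integration over bounded time intervals forces $\mathrm d\Psi/\mathrm dq+k\Psi=0$ identically. Periodicity then gives $\Psi=0$. Thus no forward-rotating solution with $q(0)-\sigma(0)\notin2\pi\mathbb Z$ has $\dot q,\dot s\to1$.

Past a conjugate point there are shortcuts as well as detours. However, the right side of (16) is even to leading order, while a restoring drift must be odd. The next construction balances shortcuts against detours and obtains the restoring drift at third order.

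**Theorem 6.3.** *Under the assumptions of §3, let $\gamma$ be a geodesic with $\lambda_*<0$. For any $R\ge0$ and $k>0$ there are springs $(\phi(q,s),\kappa)$ and constants $c,r>0$ such that $|z(0)|\le r$ implies*
$$|z(t)|\le\frac{c\,|z(0)|}{\sqrt{1+t\,|z(0)|^2}}\qquad(t\ge0).$$

*Proof. Step 1: a schedule with balanced index.* There are $T,c_1>0$ such that every interval of length $T$ carries normal fields $Y_\pm$, supported in its interior, with
$$|Y_\pm|\le1,\qquad\pm\int\mathcal I(Y_\pm,Y_\pm)\ge c_1,$$
and with derivative bounds independent of the interval. A narrow bump serves as $Y_+$. For $Y_-$, take $T$ with $\sup_s\lambda(s,T)<0$. The translates of $\mathcal R$ are precompact in $C[0,T]$, so translates of finitely many smooth test fields suffice.

Take $C_0$ from Lemma 5.2 with $\theta=1/\ell$. The field $y_0=(C_0b)^\perp$ is supported in the transitions. By part (c), the integral of $\mathcal I(y_0,y_0)$ over each transition is bounded independently of $\ell$.

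Each $J_i$ contains $\lfloor(\ell-1)/T\rfloor$ consecutive intervals of length $T$. Put $\eta Y_+$ on the first. On all the others put $\eta_iY_+$, or on all the others put $\eta_iY_-$, where $0\le\eta_i\le\eta$. Call the resulting field $Y$. For fixed $\eta$ and large $\ell$, the signs and the $\eta_i$ can be chosen so that the index of $Y$ on $J_i$ cancels that of $y_0$ on the following transition.

Set $S^{-1}=C_0+Yu^\top+uY^\top$. For small $\eta$ and $\kappa_0$ this is a schedule. As in (15),
$$\mathsf M[g_j]\ge\frac k{2n}-c(\eta+1/\ell)>0\qquad(j\ge1),$$
provided that $\eta$ is chosen small and then $\ell$ large. The field $y_1=\bar e^\perp=\kappa_0(y_0+Y)$ satisfies
$$\int_{i\ell}^{(i+1)\ell}\mathcal I(y_1,y_1)=0\quad(i\in\mathbb Z),\qquad\mathsf M\big[|\mathcal Jy_1|^2\big]>0. \tag{18}$$
The second assertion follows from the Cauchy–Schwarz inequality, since $\int y_1^\top\mathcal Jy_1\ge\kappa_0^2\eta^2c_1$ on the first interval of every $J_i$.

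*Step 2: the neutral solution.* Let $\bar h$ be the bounded solution on $\mathbb R$ of (8) with $(e,d)=(\bar e,1)$. Since $|\bar e|$ is bounded below, there is a regular symmetric matrix $K_1$ with
$$K_1\bar e=L(\bar e,1,\bar h)-(N\bar e')'-\Gamma\bar e'.$$
It does not depend on $\epsilon$. Take $K$ and $\kappa$ as in Lemma 5.1. Because $S\bar e=\kappa_0b$, the triple $(e,d,h)=(\bar e,1,\bar h)$ solves (7)–(9) exactly. Fix $\epsilon$ so small that $K$ is uniformly positive definite and Lemma 5.1(ii) applies.

For the moment let $\phi=\frac12e^\top Ke$ near $e=0$. In the coordinates $\Delta$ and $w=(e,\dot e,h)$, the nonlinear closed loop is
$$w'=Aw+A_1\Delta+\mathcal F(w,\Delta)+O(|z|^3),$$
$$\Delta'=\mathcal Q(w,w)+\mathcal C(w,\Delta)+O(|z|^4).$$
Here $\mathcal F$ is quadratic, $\mathcal C$ is cubic, and by (16) the symmetric form $\mathcal Q$ is given by
$$\mathcal Q(w,w)=-\frac1{2m}\big(|\dot e^\perp|^2-(e^\perp)^\top\mathcal Re^\perp\big).$$
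The system $w'=Aw$ is exponentially stable, and $w_1=(\bar e,\bar e',\bar h)$ solves $w_1'=Aw_1+A_1$.

Put $\mu_2=\mathcal Q(w_1,w_1)$. By (18), $\mu_2=P_2'$ for a bounded function $P_2$. Let $w_2$ be the unique bounded solution of
$$w_2'=Aw_2+\mathcal F(w_1,1)-\mu_2w_1,$$
and put $\mu_3=2\mathcal Q(w_1,w_2)+\mathcal C(w_1,1)$. Substituting $\tilde w=w-w_1\Delta-w_2\Delta^2$ gives
$$\begin{aligned}\Delta'&=\mu_2\Delta^2+\mu_3\Delta^3+O\big(|\Delta||\tilde w|+|\tilde w|^2+\Delta^4\big),\\ \tilde w'&=A\tilde w+O\big(|\Delta||\tilde w|+|\tilde w|^2+|\Delta|^3\big).\end{aligned} \tag{19}$$

*Step 3: the cubic term of the spring.* For $\rho>0$ let $e_*=\rho\,\mathcal Jy_1$. Let $h_*$ be the bounded solution of (8) with $(e,d)=(e_*,0)$, and define
$$f=L(e_*,0,h_*)-(Ne_*')'-\Gamma e_*'-(K+\kappa bb^\top)e_* .$$
Add to $\phi$ the cubic form
$$\phi_3=\vartheta^2f^\top e-\tfrac23\vartheta^3f^\top\bar e,\qquad\vartheta=\bar e^\top e/|\bar e|^2 .$$
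Its gradient at $e=\bar e$ is $f$. The sum is positive definite for uniformly small $|e|$, and so extends to a spring.

This change leaves $A$ and $A_1$ fixed. It also leaves $\mathcal Q$ and $\mathcal C$ fixed, because $\Delta'=(\dot x-\dot\sigma)/\dot s$ and the coordinates do not depend on the springs. To second order it replaces $Ke$ by $Ke+\nabla_e\phi_3$ in the two equations of motion.

By Remark 4.2, $w_2$ therefore increases by $(e_*,e_*',h_*)$. Consequently $\mu_3$ changes by
$$-\frac\rho m\,\mathcal I(y_1,\mathcal Jy_1)=-\frac\rho m\Big(|\mathcal Jy_1|^2+\big(y_1'^\top\mathcal Jy_1\big)'\Big).$$
By (18), a large enough $\rho$ gives $\mathsf M[-\mu_3]>0$. From now on $w_2$, $\mu_3$ and (19) refer to this spring.

*Step 4: a Lyapunov function.* Let $\mu$ be the moving average of $-\mu_3$ over a sufficiently long window. Then $\mu\ge\mu_0>0$, and $\mu_3=-\mu+P_3'$ with $P_3$ bounded. Define
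$$X=\frac{\Delta}{1+P_2\Delta}-P_3\Delta^3 .$$
Equation (19) gives
$$X'=-\mu\Delta^3+O\big(|\Delta||\tilde w|+|\tilde w|^2+\Delta^4\big).$$
Take $\Sigma$ as in §3, and let $\mathcal V=X^2+\rho_1\tilde w^\top\Sigma\tilde w$. Then, uniformly in $s$ as $z\to0$,
$$\mathcal V'\le-2\mu_0\Delta^4-\rho_1|\tilde w|^2+c_2\Delta^2|\tilde w|+o\big(\Delta^4+|\tilde w|^2\big),$$
where $c_2$ is independent of $\rho_1$.

Fix $\rho_1>c_2^2/\mu_0$. Near $z=0$, the function $\mathcal V$ is comparable to $|z|^2$ and satisfies $\mathcal V'\le-c_3\mathcal V^2$ for some $c_3>0$. Integrating this inequality and using $\dot s\ge1/2$ proves the estimate. ∎

**Remark 6.4.** The exponent $1/2$ is optimal among stable designs for which $w'=Aw$ is exponentially stable. For any such design, define $w_1$ as the bounded solution of $w_1'=Aw_1+A_1$. Then (19) holds.

Take two solutions starting at the same $s$ with $\tilde w=0$ and $\Delta_\pm=\pm r$, where $r$ is small. By (19) they stay in the region $\tilde w^\top\Sigma\tilde w\le\Delta^4$. There $\Delta'=\mu_2\Delta^2+O(|\Delta|^3)$, so the signs of $\Delta_\pm$ persist. The quadratic terms then cancel in
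$$\big(|\Delta_+|^{-1}+|\Delta_-|^{-1}\big)'=O\big(|\Delta_+|+|\Delta_-|\big).$$
If both solutions were $o(s^{-1/2})$, integration would make $|\Delta_+|^{-1}=o(s^{1/2})$, a contradiction.

**Remark 6.5.** The obstruction comes from the odometer law alone. Multiply the right side of (3) and the first term of (4) by a positive function equal to $1+b^\top e$ near the reference. The balance (6) is unchanged. Lemmas 4.1 and 5.1(i) hold with $b'-b$ in place of $b'$ in (7) and (14). For $S^{-1}=C_0$ one gets $g_0/\kappa_0=|b|^2-\frac12(|b|^2)'$ on the $J_i$. Taking $\kappa_0$ and $\theta$ small, this modified control locally exponentially stabilises every reference of §3.

## 7 Conclusion

Whether the control of [1] can stabilise a reference depends on how that reference lies in the kinetic energy metric. A small circle on the round sphere can be tracked exponentially. A great circle at constant speed can be stabilised, but not exponentially. A straight line at constant speed on a flat torus cannot be made asymptotically stable.

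All the results are local, and I have not estimated the basins of attraction. The characterisation of exponential stabilisability is complete. Asymptotic stabilisability remains open for non-minimising geodesics with $\lambda_*=0$, and for aperiodic references that are neither geodesic nor persistently accelerated. Theorem 6.3 relies on exact tuning of the spring, and it does not assert that the time offset converges.

## References

[1] R. Mahony, A novel passivity-based trajectory tracking control for conservative mechanical systems, *Proc. IEEE Conference on Decision and Control*, 2019, 4259–4266; arXiv:2107.13761.

[2] F. Bullo and R. M. Murray, Tracking for fully actuated mechanical systems: a geometric framework, *Automatica* 35 (1999).

[3] J. Welde and V. Kumar, Almost global asymptotic trajectory tracking for fully-actuated mechanical systems on homogeneous Riemannian manifolds, *IEEE Control Systems Letters* (2024).

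[4] K. Fujimoto, K. Sakurama and T. Sugie, Trajectory tracking control of port-controlled Hamiltonian systems via generalized canonical transformations, *Automatica* 39 (2003).

[5] M. Hampsey, P. van Goor, R. Banavar and R. Mahony, Tracking control for a dynamic model of an underwater submersible, arXiv:2606.05709.

[6] P. Y. Li and R. Horowitz, Passive velocity field control of mechanical manipulators, *IEEE Transactions on Robotics and Automation* 15 (1999).

[7] V. Duindam and S. Stramigioli, Port-based asymptotic curve tracking for mechanical systems, *European Journal of Control* 10 (2004).

[8] V. T. Dang, S. Honji and T. Wada, Robust semi-passive velocity field control with boundedness guarantees for safe interaction between mechanical systems and physical environment, arXiv:2608.30193.

[9] M. D. Kvalheim, Stabilizability of first-order dynamics in second-order systems, arXiv:2604.10757.

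[10] B. Bonnard and E. Trélat, On the role of abnormal minimizers in sub-Riemannian geometry, arXiv:math/0607426.

[11] A. P. Morgan and K. S. Narendra, On the uniform asymptotic stability of certain linear nonautonomous differential equations, *SIAM Journal on Control and Optimization* 15 (1977).

[12] H. Crauel, T. Damm and A. Ilchmann, Stabilization of linear systems by rotation, *Journal of Differential Equations* 234 (2007).

[13] J. A. Sanders, F. Verhulst and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed., Springer, 2007.

[14] R. L. Bishop, There is more than one way to frame a curve, *American Mathematical Monthly* 82 (1975).

[15] D. Aeyels, Stabilization of a class of nonlinear systems by a smooth feedback control, *Systems & Control Letters* 5 (1985).

[16] E. H. Abed and J.-H. Fu, Local feedback stabilization and bifurcation control, II. Stationary bifurcation, *Systems & Control Letters* 8 (1987).

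[17] H. K. Khalil, *Nonlinear Systems*, 3rd ed., Prentice Hall, 2002.

[18] M. P. do Carmo, *Riemannian Geometry*, Birkhäuser, 1992.
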